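# Exact Restricted Isometry Thresholds of Low Order for the Orthogonal Super Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of $K$-sparse signals in $K$ steps by the Orthogonal Super Greedy Algorithm OSGA($s$), for matrices with unit-norm columns. We prove that the condition $\delta_L<\frac{L-1}{sK-1}$ on the restricted isometry constant of order $L\ge2$ is sufficient in two cases: when $s\ge3$ and this fraction is at most an absolute constant, and when $s\ge100$ and the fraction is at most $1-10s^{-2/3}$. In both cases the bound is exact, since at equality the last least squares problem may fail to determine the signal. For $s=2$ the condition is not sufficient in general.

**Keywords:** Compressed Sensing; Sparse Recovery; Orthogonal Super Greedy Algorithm; Generalized Orthogonal Matching Pursuit; Restricted Isometry Constant

## 1. Introduction

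Compressed sensing asks for the reconstruction of a signal $x\in\mathbb R^N$ with at most $K$ nonzero coordinates from $y=\Phi x$, where $\Phi$ is an $M\times N$ matrix. The restricted isometry constant $\delta_L$ of $\Phi$ [2] is the least $\delta$ such that
$$(1-\delta)\|u\|^2\le\|\Phi u\|^2\le(1+\delta)\|u\|^2$$
for all $L$-sparse $u$. As in Wei and Ye [10], the columns $\phi_i$ of $\Phi$ have norm one throughout. We also assume $N\ge sK$.

We consider the algorithm of Liu and Temlyakov [5], also called Orthogonal Multi Matching Pursuit or generalized Orthogonal Matching Pursuit.

**Algorithm: OSGA($s$)**

**Input:** $\Phi$, $y$, $s$. Start from $\Lambda^0=\emptyset$ and $r^0=y$.

**Iteration:** Form $\Lambda^{l+1}$ by adding to $\Lambda^l$ the $s$ new indices with the largest $|\langle r^l,\phi_i\rangle|$. Let $x^{l+1}$ minimize $\|y-\Phi z\|$ over the vectors supported in $\Lambda^{l+1}$, and put $r^{l+1}=y-\Phi x^{l+1}$.

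**Output:** The first $x^l$ with zero residual.

We say that OSGA($s$) *recovers* $x$ if it outputs $x$ however ties and minimizers are chosen.

Improving on [5] and [8], Wei and Ye [10] obtained the following result. The same bound appears in Satpathi, Das and Chakraborty [7].

**Theorem 1.** If $s\le K$ and $\delta_{sK}<\frac{\sqrt s}{2\sqrt s+\sqrt K}$, then OSGA($s$) recovers every $K$-sparse signal in at most $K$ steps.

Chen and Ge [3] and Wen, Zhou, Li and Tang [11] extended the sharp bound of Mo [6] for $s=1$ as follows.

**Theorem 2.** The same conclusion holds if $\delta_{sK+1}<\sqrt{s/(K+s)}$.

At equality the first step may select no correct index [3], but later steps can make up for this. Following Zhang's analysis of the decay of the residual [13], Xu [12] proved that $\delta_{25K}\le1/10$ suffices for $s=12$. Wang, Kwon, Li and Shim [9] proved that $\delta_{(s+1)K}\le1/8$ suffices for $8\le s\le K$. At the lowest order, the sufficiency of $\delta_2<1/(sK-1)$ for $s\ge2$ follows from the coherence condition of Herzet, Soussen, Idier and Gribonval [4].

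We lower the order in Theorem 1 and find the best possible constant for a whole range of orders.

**Theorem 3.** There is an absolute constant $\theta_0\in(0,1)$ with the following property. Let $K\ge1$, $L\ge2$ and $\theta=\frac{L-1}{sK-1}$. Assume that either

(A) $s\ge3$ and $\theta\le\theta_0$, or

(B) $s\ge100$ and $\theta\le1-10s^{-2/3}$.

If $\Phi$ has unit-norm columns and
$$\delta_L<\frac{L-1}{sK-1},\tag{1}$$
then OSGA($s$) recovers every $K$-sparse signal in at most $K$ steps.

The constant in (1) cannot be increased for any of these triples $(s,K,L)$ (Theorem 4), and $s\ge3$ cannot be replaced by $s\ge2$ (Theorem 5). Condition (1) is exactly the bound on $\delta_L$ that forces any $sK$ columns to be linearly independent. It permits $\delta_{sK}$ to be arbitrarily close to $1$.

For example, when $s\ge100$ the exact threshold for $\delta_{2K}$ is $(2K-1)/(sK-1)$. When $200\le s\le K$, the largest $\theta$ allowed in (B) exceeds $1/\sqrt2$. The hypotheses of Theorem 1, Theorem 2 and [9] then each imply (1) for that order. For every $s\ge3$, the same is true of Theorems 1 and 2, using (A), once $K/s$ is large enough.

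Section 2 studies the columns that remain after a projection. Section 3 proves Theorem 3 and its sharpness.

## 2. Preliminary Lemmas

Put $n=sK$ and $T=\operatorname{supp}x$. In this section we assume (1), with $2\le L\le n$.

Part (a) of the first lemma is a standard averaging estimate. Part (b) replaces the projection lemma of Cai and Wang [1], which needs an order large enough to cover all selected columns.

**Lemma 1.** (a) For $L\le m\le n$ we have $\delta_m<\frac{m-1}{n-1}$. In particular $\delta_n<1$.

(b) Let $v$ be supported in a set $\Lambda$ of size $p<n$, and let $u$ be $m$-sparse and supported outside $\Lambda$. If $L'\ge L$ is an integer and $\delta':=\frac{L'-1}{n-1}\ge\frac m{n-p}$, then
$$\|\Phi(u+v)\|^2\ge(1-\delta')\|u\|^2.$$

**Proof.** For $p\ge2$, let $I$ be a uniformly random subset of $\Lambda$ of size $\ell\ge1$. Put $\rho=\ell/p$, $\rho'=\frac{\ell-1}{p-1}\le\rho$ and $z=u+v_I/\rho$. Since the columns have norm one,
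$$\mathbb E\|\Phi z\|^2=\|\Phi(u+v)\|^2-\Big(1-\frac{\rho'}\rho\Big)\|\Phi v\|^2+\frac{1-\rho'}\rho\|v\|^2,\qquad \mathbb E\|z\|^2=\|u\|^2+\frac{\|v\|^2}\rho.\tag{2}$$
Taking $u=0$, $p=m$ and $\ell=L$ gives $\rho'\delta_m\le\delta_L$, which proves (a).

In (b) we may assume $\delta'<1$. By (a) we may also assume $p+m>L'$. Then $\ell=L'-m$ satisfies $\ell<p$ and
$$\ell-1=\delta'(n-1)-m\ge\delta'(p-1).$$
Hence $\ell\ge1$, $p\ge2$ and $\rho'\ge\delta'$. As $z$ is $L'$-sparse, (a) and (2) give
$$\|\Phi(u+v)\|^2\ge(1-\delta')\|u\|^2+\frac{\rho'-\delta'}{\rho}\|v\|^2.\qquad\square$$

For $|\Lambda|<n$, let $\Pi_\Lambda$ be the orthogonal projection onto the span of $\{\phi_i:i\in\Lambda\}$. Write the Gram matrix of the vectors $\phi_i-\Pi_\Lambda\phi_i$, $i\notin\Lambda$, as $\mathrm{Id}+H$, and put $n'=n-|\Lambda|$.

**Lemma 2.** Every principal submatrix of $H$ of size $m\le n$ has norm at most $\theta+m/n'$.

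**Proof.** We have $\|u\|^2+u^*Hu=\min_v\|\Phi(u+v)\|^2$, where $v$ is supported in $\Lambda$. For the upper bound take $v=0$ and use $\delta_m\le\max\{\theta,m/n\}$. For the lower bound take the least admissible $L'$ in Lemma 1(b). Then $\delta'\le\theta+m/n'$, because $1/(n-1)\le\theta$. $\square$

In the next two lemmas $S=T\setminus\Lambda$ is nonempty, and
$$r=y-\Pi_\Lambda y,\quad g=\Phi^*r,\quad R=\|r\|^2,\quad X=\|x_S\|^2,\quad\sigma=\|x_S\|_1.$$
Outside $\Lambda$ we have $g=x_S+Hx_S$. Also $R=\langle g,x_S\rangle$, so some index of $S$ has $|g(i)|\ge R/\sigma$. We show that few wrong indices reach this level.

**Lemma 3.** For each $k\ge1$ there is $\theta(k)>0$ such that, if $\theta\le\theta(k)$, $|S|=k$ and $n'\ge3k$, then $|g(i)|<R/\sigma$ for all $i\notin T\cup\Lambda$.

**Proof.** Suppose $|g(i)|\ge R/\sigma$, and write $R=(1-t)X$ with $|t|\le1$. By Lemma 2 the entries of $H$ have modulus at most $\theta+\frac2{3k}$. Thus $R\le(\theta+\frac2{3k})\sigma^2$. Since $\sigma^2\le kX$, this gives the first of the inequalities
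$$t\ge\frac13-k\theta,\qquad t^2+\frac{(1-t)^2}k\le\Big(\theta+\frac{k+1}{3k}\Big)^2.\tag{3}$$
The second follows from Lemma 2 on $S\cup\{i\}$, because $\|(Hx_S)_S\|^2\ge t^2X$ and $g(i)^2\ge(1-t)^2X/k$.

For $\theta=0$ the system (3) has no solution. Indeed, if $k=1$, then $t^2+(1-t)^2\ge\frac12>\frac49$. If $k\ge2$ and $t\ge\frac13$, then
$$t^2+\frac{(1-t)^2}k\ge\frac{1+4/k}9>\frac{(1+1/k)^2}9.$$
By compactness, (3) has no solution in $[-1,1]$ for small $\theta$. $\square$

**Lemma 4.** For each $\varepsilon_0\in(0,1)$ there is $\eta>0$ such that, if $\theta+1/n'\le\eta$ and $|S|\le0.34n'$, then at most $\varepsilon_0\sigma^2/R$ indices $i\notin T\cup\Lambda$ satisfy $|g(i)|\ge0.95R/\sigma$.

**Proof.** Let $\eta\le0.01$ and $\tau=\sqrt\eta$. We first use random sparsification, in the manner of Maurey. Let $u\ne0$ be $n$-sparse and supported outside $\Lambda$. On its support put $q_i=\min\{1,\tau n'|u_i|/\|u\|_1\}$. Independently, let $z_i=u_i/q_i$ with probability $q_i$, and $z_i=0$ otherwise. Then
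$$\mathbb E\,z^*Hz=u^*Hu+\sum_iH_{ii}u_i^2(1/q_i-1),\qquad|H_{ii}|\le\eta.$$
Given $z_i\ne0$, the expected size of the support of $z$ is at most $1+\tau n'$. So Lemma 2 yields $\mathbb E|z^*Hz|\le(\eta+\tau)\sum u_i^2/q_i$. Since $\sum u_i^2/q_i\le\|u\|^2+\|u\|_1^2/(\tau n')$, we obtain
$$|u^*Hu|\le(1+2\tau)\big(\tau\|u\|^2+\|u\|_1^2/n'\big).\tag{4}$$

By Lemma 2, $0.65X\le R\le1.35X$. If the assertion fails, choose a set $W$ of $\lfloor\varepsilon_0\sigma^2/R\rfloor+1$ of the indices in question. Then $|S|+|W|\le0.87n'+1\le n$. Define $w_i=\sigma\operatorname{sign}(g(i))/|W|$ on $W$, and $w_i=0$ elsewhere. We have
$$\|w\|_1=\sigma,\quad\|w\|^2\le R/\varepsilon_0,\quad w^*Hx_S\ge0.95R,\quad x_S^*Hx_S=R-X.$$
Using (4) and $\sigma^2\le0.34n'X$, we get
$$\begin{aligned}3.73X&\le4(w^*Hx_S-x_S^*Hx_S)=w^*Hw-(2x_S-w)^*H(2x_S-w)\\&\le(1+2\tau)\big(\tau(4+2.7/\varepsilon_0)+3.4\big)X.\end{aligned}$$
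This is false for small $\tau$. $\square$

## 3. Proof of Theorem 3

Run the algorithm for $K$ steps, continuing even if the residual vanishes. It is enough to prove $T\subset\Lambda^K$. In that case $r^K=0$. Moreover, whenever $r^l=0$ with $l\le K$, the vector $x-x^l$ is in the kernel of $\Phi$ and is supported in $\Lambda^K$, so it vanishes because $\delta_n<1$.

Suppose that $T\not\subset\Lambda^K$. Let $l_0$ be the last $l\le K$ with $|T\setminus\Lambda^l|\le K-l$, and put $k=K-l_0\ge1$. We count steps from $l_0$ and write
$$\Lambda_j=\Lambda^{l_0+j},\quad S_j=T\setminus\Lambda_j,\quad\Gamma_j=\Lambda_{j+1}\setminus\Lambda_j.$$
By the choice of $l_0$,
$$S_0=S_1,\quad|S_0|=k,\quad|S_j|>k-j\ \ (1\le j\le k),\quad n-|\Lambda_j|=s(k-j).\tag{5}$$
In particular, $\Gamma_0$ contains no correct index. We will show that this requires $\|x_{S_1}\|_1$ to be large, whereas the slow progress in (5) requires it to be small.

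Let $r_j,g_j,R_j,\sigma_j$ be the quantities of Section 2 for $\Lambda=\Lambda_j$. Put
$$\Delta_j=R_j-R_{j+1}=\|r_j-r_{j+1}\|^2,\qquad c_j=\min_{i\in\Gamma_j}|g_j(i)|.$$
Since $g_{j+1}$ vanishes on $\Gamma_j$ and $\delta_s<1$, while $|g_j|\le c_j$ outside $\Gamma_j$,
$$sc_j^2\le\|(g_j)_{\Gamma_j}\|^2\le2\Delta_j,\qquad c_0\ge R_0/\sigma_0.\tag{6}$$

In each of the cases (A) and (B) we will choose $a>0$ and $1\le J<k$ such that
$$R_j\ge a\|x_{S_j}\|^2\qquad(1\le j\le J).\tag{7}$$
Given such a choice, scale $x$ so that $R_1=1$. Put $P_j=S_j\setminus S_{j+1}$ for $1\le j<J$, and $P_J=S_J$. Define
$$\pi_j=|P_j|,\quad p_j=\|x_{P_j}\|,\quad\omega_j=\sqrt{R_j},\quad Q=\sum_{j=1}^{J-1}\omega_j,\quad V=\sum_{j=1}^J\pi_j\omega_j.$$
From $R_j=\langle g_j,x_{S_j}\rangle$ and (6),
$$R_j\le\sqrt{2\Delta_j}\,p_j+c_j\sigma_{j+1}\qquad(1\le j<J).\tag{8}$$

**Lemma 5.** Under (5) and (7),
$$\sum_{j=1}^{J-1}\pi_j\omega_j\le Q,\qquad V\le Q+(k-J+1)\omega_J,\tag{9}$$
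$$\sum_{j=1}^{J-1}\frac{\Delta_j}{\omega_j}\le2,\qquad\sum_{j=1}^J\frac{p_j^2}{\omega_j}\le\frac2a,\qquad\sigma_1^2\le\frac{2V}a,\tag{10}$$
$$\sigma_j^2\le\frac4aR_j^{1/4}\sum_{i=j}^J\pi_iR_i^{3/4}\qquad(1\le j\le J).\tag{11}$$

**Proof.** By (5), $\pi_1+\dots+\pi_j\le j$ for $j<J$, and $\pi_1+\dots+\pi_J=k$. As $\omega_j$ is nonincreasing, summation by parts gives (9).

Suppose that $v_i\ge0$ and $\sum_{i=j}^Jv_i\le R_j$ for $1\le j\le J$. Bounding each $R_i$ below by the corresponding tail sum and comparing with an integral, we find
$$\sum_{i=j}^Jv_iR_i^{-\alpha}\le\frac{R_j^{1-\alpha}}{1-\alpha}\qquad(0<\alpha<1).$$
This applies to $v_i=\Delta_i$ (with $v_J=0$) and, by (7), to $v_i=ap_i^2$. Furthermore,
$$\sigma_j^2\le\Big(\sum_{i=j}^J\sqrt{\pi_i}\,p_i\Big)^2\le\sum_{i=j}^J\pi_iR_i^\alpha\cdot\sum_{i=j}^Jp_i^2R_i^{-\alpha}.$$
The choices $\alpha=1/2$ and $\alpha=3/4$ give (10) and (11). $\square$

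**Proof in case (A).** Put $\gamma=10^{-3}$. We will fix $\varepsilon\le10^{-3}$, then $\varepsilon_0\le\varepsilon^2$, and finally $\theta_0\le\varepsilon/2$. Below, $C$ denotes absolute constants and $C_\varepsilon$ denotes constants that depend only on $\varepsilon$.

By (6) and Lemma 3, $k$ exceeds any prescribed number if $\theta_0$ is small enough. We may therefore assume $k\ge4/\varepsilon$. Take $J=\lfloor\varepsilon k\rfloor$. For $0\le j\le J$,
$$n-|\Lambda_j|\ge(1-\varepsilon)sk,\qquad|S_j|\le0.34(n-|\Lambda_j|).$$
So (7) holds with $a=1/2$ by Lemma 2. For small $\theta_0$, Lemma 4 applies to all these $\Lambda_j$ with the given $\varepsilon_0$. Since $Q\ge(J-1)\omega_J\ge\varepsilon k\omega_J/2$, (9) gives
$$V\le3Q/\varepsilon.\tag{12}$$

*Step 1: division into phases.* Start at $t=1$. Given $t<J$, let $t'$ be the first $j\in(t,J]$ with $R_j<(1-\gamma^2)R_t$, or $t'=J$ if there is none. The steps $t,\dots,t'-1$ form a phase, and the next phase starts at $t'$ unless $t'=J$. With $D_t=\sigma_t^2/R_t$, we claim that
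$$t'-t\le0.4\sum_{j=t}^{t'-1}\pi_j+C\varepsilon^2D_t+C_\varepsilon.\tag{13}$$

We may assume $t'\ge t+2$. For $t\le j\le t'-2$ we have $\Delta_j\le\gamma^2R_t$ and $p_j^2\le2R_t$. Hence (8) yields
$$c_j\ge\lambda:=(1-3\gamma)R_t/\sigma_t.$$
Let $\Omega=\Gamma_t\cup\dots\cup\Gamma_{t'-2}$. Call $i\in\Omega$ *weak* if $i\notin T$ and $|g_t(i)|<0.95R_t/\sigma_t$. Weak indices satisfy $g_t(i)^2\le0.93\lambda^2$. By Lemma 4, the number of other indices in $\Omega$ is at most
$$\sum_{j=t}^{t'-1}\pi_j+\varepsilon^2D_t.\tag{14}$$

Let $t\le j<t'$. As $|\Omega|\le\varepsilon sk$, Lemma 2 shows that the matrix $H$ belonging to $\Lambda_j$ has norm at most $2\varepsilon$ on $\Omega\setminus\Lambda_j$. We can write
$$r_t-r_j=\sum_{i\in\Omega\cap\Lambda_j}v_i(\phi_i-\Pi_{\Lambda_t}\phi_i),\qquad(1-2\varepsilon)\|v\|^2\le R_t.$$
Applying the bound on the matrix $H$ belonging to $\Lambda_t$, we obtain
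$$\|(g_t-g_j)_{\Omega\setminus\Lambda_j}\|\le3\varepsilon\sqrt{R_t}.\tag{15}$$

*Step 2: the length of a phase.* Put $\lambda_\ell=(1+\gamma)^\ell\lambda$. Group the steps $j\in[t,t'-2]$ according to the integer $\ell\ge0$ for which
$$\lambda_\ell\le\min\{c_t,\dots,c_j\}<(1+\gamma)\lambda_\ell.$$
Each group is an interval. Since $c_t\le\sqrt{R_t}$, there are at most $C\log(2+D_t)\le\varepsilon^2D_t+C_\varepsilon$ groups.

Consider a group $j,j+1,\dots,j+h$. Its first step satisfies $c_j<(1+\gamma)\lambda_\ell$. Let $B=\Gamma_{j+1}\cup\dots\cup\Gamma_{j+h}$, and let $b$ be the number of indices in $B$ that are not weak.

Adding a set $E$ to the selected set lowers the squared residual by $g_E^*(\mathrm{Id}+H_{EE})^{-1}g_E$. Apply this to each of the last $h$ steps of the group, and then to $B$ as a whole. It gives
$$sh\lambda_\ell^2\le(1+2\varepsilon)\sum_{i=j+1}^{j+h}\Delta_i\le\frac{1+2\varepsilon}{1-2\varepsilon}\|(g_{j+1})_B\|^2.$$

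Define $f$ on $B$ to equal $g_t$ at the weak indices and $g_j$ at the others. By (15), $\|(g_{j+1})_B-f\|\le6\varepsilon\sqrt{R_t}$. Since $|g_j|\le c_j$ on $B$,
$$\|f\|^2\le(1+\gamma)^2\lambda_\ell^2\big(0.93(sh-b)+b\big).$$
The inequality $\|f+e\|^2\le(1+\gamma)\|f\|^2+(1+1/\gamma)\|e\|^2$ now gives
$$(1-4\varepsilon)sh\le(1+\gamma)^3(0.93sh+0.07b)+C\varepsilon^2R_t/\lambda_\ell^2.$$
Here $(1-4\varepsilon)/(1+\gamma)^3\ge0.99$. As $s\ge3$, it follows that
$$h\le0.4b+C\varepsilon^2D_t(1+\gamma)^{-2\ell}.$$
Sum over the groups and use (14). Adding the first step of each group and the step $t'-1$ proves (13).

*Step 3: summation over the phases.* From the start of one phase to the start of the next, $R_t$ is multiplied by at most $1-\gamma^2$. With $t$ running over these starts, we get $\sum_t\omega_t\le C$ and, by (11),
$$\sum_tD_t\omega_t\le8\sum_{i=1}^J\pi_iR_i^{3/4}\sum_{t\le i}R_t^{-1/4}\le CV.$$
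Within a phase, $\sqrt{1-\gamma^2}\,\omega_t\le\omega_j\le\omega_t$. Multiply (13) by $\omega_t$ and sum. By (9) and (12),
$$Q\le\tfrac12Q+C\varepsilon^2V+C_\varepsilon\le\big(\tfrac12+3C\varepsilon\big)Q+C_\varepsilon.$$
Fix $\varepsilon$ so that $3C\varepsilon\le1/4$. Then (10) and (12) give $\sigma_1^2\le C_1$, where $C_1$ is absolute and does not depend on $\varepsilon_0$ or $\theta_0$.

On the other hand, by (6) all $s$ indices of $\Gamma_0$ are counted in Lemma 4 for $\Lambda_0$. Since $R_0\ge1$ and $\sigma_0=\sigma_1$,
$$3\le s\le\varepsilon_0\sigma_0^2/R_0\le\varepsilon_0C_1.$$
The choice $\varepsilon_0=\min\{\varepsilon^2,1/C_1\}$ gives a contradiction. $\square$

**Proof in case (B).** We may assume $\theta\ge1/2$. Otherwise replace $L$ by $\lceil(n+1)/2\rceil$. This preserves (1) by Lemma 1(a), and the new $\theta$ is at most $50/99<1-10s^{-2/3}$. Put
$$a=1-\theta,\qquad\kappa=2/a\le s^{2/3}/5.$$
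By Lemma 1(b),
$$\|y-\Pi_\Lambda y\|^2\ge a\|x_{T\setminus\Lambda}\|^2\quad\text{whenever}\quad2|T\setminus\Lambda|\le n-|\Lambda|.\tag{16}$$

Suppose first that $k=1$. Add only $s-2$ indices of $\Gamma_0$ to $\Lambda_0$, and let $R'$ be the resulting squared residual. Then $R'\ge a\sigma_0^2>0$ by (16). As in (6), $R_0-R'\ge(s-2)R_0^2/(2\sigma_0^2)$. Since $R_0^2\ge4R'(R_0-R')$, we get $\kappa\ge4(s-2)$, which is false.

Hence $k\ge2$. The inequality $2|S_j|\le s(k-j)$ holds for $j=1$ and fails for $j=k$. Let $J+1$ be the first $j\ge1$ at which it fails. Then (7) follows from (16). Also $2\pi_J\ge2|S_{J+1}|>s(k-J-1)$, so (9) gives $V\le Q+2+2V/s$. Therefore
$$Y:=\frac{Q+2}{1-2/s}\ge\max\{Q,V\}.$$
By (6), $R_0^2\ge4R_1\Delta_0\ge2sR_0^2/\sigma_1^2$. Thus $\sigma_1^2\ge2s$, and (10) yields
$$Y\ge V\ge2s/\kappa.\tag{17}$$

For an upper bound, note that $\sum_{j=1}^{i-1}\Delta_jR_j^{-5/4}\le\int_{R_i}^\infty z^{-5/4}dz=4R_i^{-1/4}$. So (11) gives the Hardy-type inequality
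$$\sum_{j=1}^{J-1}\frac{\Delta_j\sigma_{j+1}^2}{R_j^{3/2}}\le\frac4a\sum_{i=2}^J\pi_iR_i^{3/4}\sum_{j=1}^{i-1}\frac{\Delta_j}{R_j^{5/4}}\le\frac{16V}a.$$
Divide (8) by $\omega_j$ and sum. By the Cauchy–Schwarz inequality, (6), (10) and the last estimate,
$$Q\le2\sqrt\kappa+4\sqrt{\kappa/s}\,\sqrt{QV}.$$
Consequently $\big(1-2/s-4\sqrt{\kappa/s}\big)Y\le2+2\sqrt\kappa$. Dividing by $Y$ and using (17), we obtain
$$1\le\frac2s+4\sqrt{\frac\kappa s}+\frac{\kappa+\kappa^{3/2}}s\le\frac2s+\frac4{\sqrt5}s^{-1/6}+\frac15s^{-1/3}+5^{-3/2}.$$
The right side decreases in $s$ and is less than $0.99$ at $s=100$. This contradiction completes the proof of Theorem 3. $\square$

**Remark 1.** The constant in (1) is optimal. To show this we use the regular simplex, a familiar extremal example for coherence conditions; see [4].

**Theorem 4.** Let $s\ge3$, $K\ge1$ and $2\le L\le sK$.

(i) There are a matrix with unit-norm columns and $\delta_L=\frac{L-1}{sK-1}$, and a $K$-sparse $x$, for which OSGA($s$) reaches step $K$ and the least squares problem there has infinitely many solutions. The pseudo-inverse solution differs from $x$.

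(ii) If $K\ge2$, there are a matrix with unit-norm columns and $\delta_L\le\frac{L-1}{s(K-1)}$, and a $K$-sparse $x$, for which OSGA($s$) stops with a uniquely determined wrong output.

**Proof.** Take $\nu\ge3$ unit vectors with mutual inner products $-1/(\nu-1)$. Their sum is zero, any $\nu-1$ of them are independent, and $\delta_L=\frac{L-1}{\nu-1}$ for $L\le\nu$. When $m$ of them are unselected, their projected Gram matrix is $\frac\nu{\nu-1}(\mathrm{Id}-\frac1m\mathbf 1\mathbf 1^*)$. The correlation at an unselected index $i$ is therefore proportional to $x_i-\Sigma/m$, where $\Sigma$ is the sum of the unselected coordinates of $x$.

Let $x_j=\nu^{-j}$ for $j\le K$, and $x_j=0$ otherwise. Suppose that the unselected correct indices are $t,\dots,K$ and that $m\ge3$. Then $\Sigma/m<x_t/2$, while $0<x_j\le\Sigma/m$ for $t<j\le K$. In modulus, $t$ has the largest correlation, the wrong indices come next, and the other correct indices come last. So each step selects one correct index and $s-1$ wrong ones, as long as that many are available.

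For (i) take $\nu=sK$. All columns are selected at step $K$, and the minimizers are the vectors $x+c\mathbf 1$. The one of least norm has $c\ne0$.

For (ii) take $\nu=s(K-1)+1$, and append $s-1$ orthonormal columns orthogonal to the simplex. These have zero correlations. After $K-1$ steps, every simplex column except $\phi_K$ has been selected. The residual is then zero, and the output vanishes at the index $K$. $\square$

Part (ii), with $s=64\le K$, also shows that the order in [9] cannot be reduced to $7K$ for all $s$, as the arXiv version of that paper asserts in the noiseless case.

**Remark 2.** The restriction $s\ge3$ is necessary.

**Theorem 5.** For every sufficiently large $K$ there is a matrix with unit-norm columns such that $\delta_L<\frac{L-1}{2K-1}$ for all $30\le L\le2K$, and yet OSGA(2) fails to recover some $K$-sparse signal in $K$ steps.

**Proof.** Let $\mu=\frac1{2K}$, $\alpha=\frac12$ and $\beta=\frac74$. Split the indices into sets $T$ and $W$ of sizes $K$ and $K+2$. Let $G$ have unit diagonal, and off-diagonal entries $-\alpha\mu$ within $T$, $\alpha\mu$ within $W$, and $\beta\mu$ between the two sets.

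On vectors with zero sum in each block, $G$ has eigenvalues $1\pm\alpha\mu$. On vectors constant in each block, it tends to $\begin{pmatrix}3/4&7/8\\7/8&5/4\end{pmatrix}$ as $K\to\infty$. So for large $K$ it is positive definite, and we take $\Phi=G^{1/2}$.

Consider $L$ indices, of which $p$ lie in $T$, and put $d=|L-2p|/L$. On these indices, $G-\mathrm{Id}$ is the sum of a diagonal matrix of norm $\alpha\mu$ and a block-constant matrix of norm
$$\frac{\mu L}2\Big(\alpha d+\sqrt{\alpha^2+\beta^2-\beta^2d^2}\Big)\le\mu L\,\frac{\alpha^2+\beta^2}{2\beta}<0.95\mu L.$$
Hence $\delta_L\le\mu(0.95L+0.5)\le\mu(L-1)$ for $L\ge30$.

Let $x$ be the indicator of $T$. Suppose that $w\le K$ indices have been selected, all in $W$, and put $v=\mu w\le1/2$. By symmetry, their least squares coefficients all equal $\frac78(1+\alpha\mu(w-1))^{-1}$. Up to a uniform error $O(1/K)$, the remaining correlations are
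$$\frac{7/8}{1+v/2}\ \text{ on }W,\qquad\frac{3/4-37v/32}{1+v/2}\ \text{ on }T.$$
For large $K$ the first is the larger in modulus. The algorithm therefore selects at least $K+1$ wrong indices before any correct one, and its first $2K$ indices cannot contain $T$. $\square$

## 4. Conclusion

For matrices with unit-norm columns, $\frac{L-1}{sK-1}$ is the exact threshold on $\delta_L$ for $K$-step recovery by OSGA($s$) in the ranges (A) and (B). In these ranges, any bound on $\delta_L$ that guarantees the independence of $sK$ columns already guarantees recovery. This is not true for $s=2$. We have not computed $\theta_0$, and we do not claim that the two ranges of $L$ are maximal.
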